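# The Sum-Capacity of the Cellular Uplink with Noisy Interference to within a Vanishing Gap at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treating interference as noise (TIN) is optimal in the 2-user Gaussian interference channel with noisy interference, but it can fail once a cell contains a second user. We determine the sum-capacity of two interfering real Gaussian cells, each with at most two users, up to a gap that tends to zero at high SNR. The result assumes that signal and interference strengths grow as powers of a common parameter and that the interference is noisy. It excludes three boundary cases per cell and a set of channel gains of vanishing measure. The formula is explicit, including its additive constant, and it extends to a class of cells with more users. We also treat a fixed $K$-user multiple access channel that interferes one-sidedly with a point-to-point link. If the users cause equal interference and their squared cross gains are at least $1/K$, we obtain the high-SNR sum-capacity within a vanishing gap for almost all gains.

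## I. Introduction

TIN achieves the sum-capacity of the 2-user Gaussian interference channel (IC) in the noisy interference regime [1]–[3]. Chaaban and Sezgin [4] examined the smallest cellular extension of this channel, a multiple access channel (MAC) and a point-to-point link that interfere with each other, called the PIMAC. They showed that naive TIN is improved by time division between the MAC users. They left open the sum-capacity at noisy or weak interference.

Later work showed that interference alignment is needed. Bühler and Wunder [5] solved a deterministic PIMAC under a symmetry condition. Gherekhloo *et al.* [6] found regimes where time division with TIN is within a constant of the Gaussian sum-capacity, and others where alignment beats it by an unbounded amount. Fritschek and Wunder [7] obtained the sum-capacity of two symmetric 2-user cells within a constant gap. As in [8], [9], their result excludes an outage set of gains, and their gap grows as this set is made smaller.

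In this paper, the gap and the measure of the outage set both tend to zero. We cover the PIMAC and two 2-user cells throughout the high-SNR noisy interference regime, apart from boundary cases. For example, in the notation of [4], suppose that $h_{12}^2P_1\le h_{22}^2P_2$ and $1\ll (h_{22}/h_{12})^4\ll h_{12}^2P_1$. Then, in this regime and outside the outage set,

$$C_\Sigma=\log_2\frac1{|h_{12}h_{31}|}+\frac14\log_2(h_{12}^2P_1)-1+o(1)\quad\text{bits}.$$

The first term is what the schemes of [4] achieve. We also obtain a vanishing gap for a family of fixed channels of the one-sided type studied in [10].

Our schemes build on lattice alignment [11] and real alignment [12]. The main new ingredient is a code whose users are aligned at one receiver and lose only $o(1)$ of the MAC sum-capacity at the other. It uses a common linear hash, in the spirit of Körner and Marton [13]. The upper bounds combine genie arguments as in [14] with the entropy power inequality (EPI), applied at two widely separated signal levels.

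Section II gives the model and the results. The schemes are described in Section III and the upper bounds in Section IV. Section V treats fixed gains. We discuss the results in Section VI and conclude in Section VII.

## II. System Model

Cell 1 has $K$ transmitters and cell 2 has $K'$ transmitters, all with independent messages for their own receiver. The received signals are

$$Y_1=\sum_{k=1}^KX_k+\sum_{k=1}^{K'}b_kX'_k+Z_1,\qquad Y_2=\sum_{k=1}^Ka_kX_k+\sum_{k=1}^{K'}X'_k+Z_2 .$$

The gains are real, the noise is i.i.d. $\mathcal N(0,1)$, and the average power constraints are $P_k$ and $P'_k$. Codes and the sum-capacity $C_\Sigma$ are defined as in [4]. The PIMAC is the case $K=2$, $K'=1$, with $(a_1,a_2,b_1)=(h_{12},h_{22},h_{31})$. Logarithms are natural, and $H_b$ is the binary entropy function.

Order the users so that $|a_1|\le|a_2|\le\cdots$, and put

$$I_k=a_k^2P_k,\qquad r_k=a_k^2/a_1^2,\qquad r=r_2,\qquad J=\Big(\sum_k 1/I_k\Big)^{-1}.$$

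Thus $J$ has the order of the smallest interference power. Primes denote the same quantities for cell 2.

We let $\rho\to\infty$. Each power constraint is a fixed power of $\rho$. Each cross gain is a fixed power of $\rho$ times a *fine gain* with absolute value in $[1,2]$. We write $u\ll v$ if $u$ has a strictly smaller exponent than $v$. Following [6], [14], the *noisy interference regime* is defined by

$$I_k\gg1,\qquad I'_k\gg1,\qquad a_1^2I'_k\ll1,\qquad b_1^2I_k\ll1\qquad\text{for all }k. \tag{1}$$

We assign a gain $G$ to cell 1 in the following cases, and $G'$ to cell 2 in the same way.

**(a)** If $K=1$, or if $K=2$ and $J\ll r$, then $G=0$.

**(b)** If $K=2$ and $r\ll J\ll r^2$, then $G=\frac12\log(J/r)$.

**(c)** Suppose that $K=2$ and $1\ll r^2\ll J$. Alternatively, suppose that $K\ge3$ and that $P_k\ll P_1$, $I_1=O(I_k)$ and $r_k^K\ll I_1$ for all $k\geq2$. Then

$$G=\max_{0<p_k\le I_k}\Big\{\frac12\log\frac{p_1}{\sum_kp_k}+\frac1{2K}\sum_{k\ge2}\log p_k\Big\}-\frac12H_b\Big(\frac1K\Big). \tag{2}$$

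For $K=2$, the only exponents left out are those with $r\asymp1$, $J\asymp r$ or $J\asymp r^2$.

**Theorem 1.** *Assume (1), and let each cell be in one of the cases (a)–(c). Then*

$$C_\Sigma=-\log|a_1b_1|+G+G'+o(1), \tag{3}$$

*uniformly over the fine gains outside a set whose measure tends to zero. The upper bound in (3) holds for all fine gains. If neither cell is in case (c), so does the lower bound.*

The objective in (2) is concave in $(\log p_k)_k$. Its maximizer has $p_1=I_1$ and $p_k=\min(I_k,w)$ for $k\ge2$, where $w=\sum_kp_k/K\in[I_1/K,I_1]$. For $K=2$ this gives $p_2=\min(I_1,I_2)$. If $I_k\ge I_1$ for all $k$, then

$$G=\frac{K-1}{2K}\log I_1-\frac12\log K-\frac12H_b\Big(\frac1K\Big).$$

The second theorem concerns gains that do not scale with $\rho$.

**Theorem 2.** *Let $K\ge2$, $K'=1$ and $b_1=0$. Fix $c>0$ and gains with $a_k^2\ge1/K$. Let $I_1=\dots=I_K=\rho$ and $P'_1=c\rho$. As $\rho\to\infty$,*

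$$C_\Sigma\le\frac{K-1}{2K}\log\Big(\sum_kP_k\Big)+\frac12\log(P'_1+K\rho)-\frac12\log K+o(1),$$

*and equality holds for almost every such $(a_1,\dots,a_K)$.*

We first separate the two cells. For a random vector $T\in\mathbb R^n$, its *power* is $\mathbb E|T|^2/n$. Write $\bar h(T)=h(T)/n-c_0$, where $c_0=\frac12\log2\pi e$. The letter $Z$, with or without an index, denotes a fresh standard Gaussian vector. For input blocks of length $n$, put

$$\xi_k=a_kX_k^n,\qquad g_k=a_1/a_k,\qquad S=\sum_kg_k\xi_k,\qquad W=\sum_k\xi_k,\qquad V=a_1(W'+Z_1).$$

Then $a_1Y_1^n=S+V$. The sum of the two cells' mutual informations, per channel use, equals

$$-\log|a_1b_1|+\Phi+\Phi',\qquad\text{where }\ \Phi=\bar h(S+V)-\bar h(W+Z). \tag{4}$$

By Fano's inequality and random coding over blocks, $C_\Sigma$ is the supremum of (4) over $n$ and over independent inputs that meet the power constraints. It therefore suffices to bound $\Phi$.

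## III. Achievable Schemes

We use $\bar h(S+V)\ge\bar h(S)$, so the two cells can be designed separately. Different block lengths are matched by independent repetition. We may exceed the power constraints by a factor $1+o(1)$, since scaling down changes $\bar h(S)$ by $o(1)$ and does not increase $\bar h(W+Z)$. If $W=W_0+W_1$ with $W_0$ discrete and $W_1$ independent of power $\tau$, then

$$\bar h(W+Z)\le H(W_0)/n+\tfrac12\log(1+\tau). \tag{5}$$

### A. TIN

In case (a), only transmitter 1 is active, with a Gaussian input. Then $\Phi\ge\frac12\log\frac{I_1}{1+I_1}=o(1)$.

### B. Nested lattices

Consider case (b), and fix $\varepsilon>0$. By [15], there is a lattice $\Lambda$, in some fixed dimension $n$, whose normalized second moment is at most $e^{2\varepsilon}/(2\pi e)$. Put

$$\tilde I=\min(I_2,I_1\log\rho),\qquad q=\lceil(r^2/\tilde I)^{1/4}\rceil,\qquad m=\lfloor\sqrt r/q\rfloor-1 .$$

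Then $q,m\to\infty$ and $qm/\sqrt r\to1$.

Scale $\Lambda$ so that a vector $U$, uniform on its Voronoi cell $\mathcal V$, has power $v=\tilde I/r\ll I_1$. Let $D$ be uniform on $m^n$ representatives of $\Lambda/m\Lambda$ in $m\mathcal V$. Let $Q$ be the lattice point nearest to a white Gaussian vector of power $I_1$. With $Q,U,D$ independent, send

$$\xi_1=Q+\frac q{\sqrt r}U,\qquad \xi_2=\operatorname{sign}(g_2)\,qD .$$

The vector $D+U$ is uniform on a subset of $(m+1)\mathcal V$ of volume $m^n\operatorname{vol}\mathcal V$. Hence $\xi_1$ and $\xi_2$ have powers at most $(1+o(1))I_1$ and $(1+o(1))\tilde I$.

Moreover, $S-Q=(q/\sqrt r)(D+U)$ lies in $\mathcal V$, so $S$ determines $Q$. Therefore

$$h(S)=H(Q)+\log\operatorname{vol}\mathcal V+n\log(qm/\sqrt r).$$

The sum of the first two terms is at least the entropy of the Gaussian vector. Thus $\bar h(S)\ge\frac12\log I_1-o(1)$.

At the other receiver, $Q+\xi_2\in\Lambda$, and the remaining term has power $q^2v/r\to0$. Since $H(Q+\xi_2)=h(Q+\xi_2+U)-\log\operatorname{vol}\mathcal V$, (5) gives

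$$\bar h(W+Z)\le\frac12\log\frac{I_1+\tilde I}{v}+\varepsilon+o(1).$$

Finally, $I_1\tilde I/(I_1+\tilde I)=(1+o(1))J$. Hence $\Phi\ge G-\varepsilon-o(1)$.

### C. Aligned hashes

Put $\lambda=L^{1/5}$. Call $g\in\mathbb R^K$ *$L$-good* if every nonzero $u\in\mathbb Z^K$ satisfies both of the following:

- (D1) If $|u|_\infty<e^{L/K-\lambda}$, then $|g\cdot u|\ge e^{L/K-L-\lambda}$.
- (D2) If $|u|_\infty\le e^{\sqrt L}$, then $|g\cdot u|\ge e^{2\sqrt L-L/K}$.

**Lemma 1.** *In case (c), let $L$ be the value of $\frac12\log J$ at unit fine gains. Then $g$ is $L$-good outside a set of fine gains of vanishing measure. Also, for almost all fixed gains, $g$ is $L$-good for all large $L$.*

*Proof.* By varying one fine gain, we see that the set where $|g\cdot u|\le y$ has measure $O(y/\max_k|g_ku_k|)$. In case (c), we have $g_1=1$ and $\min_k|g_k|\ge e^{-(1-\varepsilon)L/K}$ for some fixed $\varepsilon>0$.

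For (D1), the sum of these measures over $u_1\ne0$ is $O(Le^{-K\lambda})$. The sum over $u_1=0$ is $O(Le^{-\varepsilon L/K})$. For (D2), the total is $O(e^{(K+2)\sqrt L-\varepsilon L/K})$.

For fixed gains, the same estimate and the Borel–Cantelli lemma show that, almost everywhere, $|g\cdot u|\ge c_g|u|_\infty^{1-K}/\log^2(2|u|_\infty)$ with $c_g>0$. This implies both conditions for large $L$. ∎

**Lemma 2.** *Fix $K\ge2$, $M\geq1$ and $\tau>0$. Let $g$ be $L$-good, with $g_1=1$ and $|g_k|\le1$. Suppose that all ratios $p_j/p_k$ are at most $M$, and that*

$$L'=\tfrac12\log\Big(1+\sum_kg_k^2p_k/\tau\Big)$$

*satisfies $|L'-L|\le M$. Then there are a block length $N$ and independent discrete vectors $\zeta_k\in\mathbb R^N$, of powers at most $p_k$, such that as $L\to\infty$*

$$\frac1NI\Big(\zeta_1,\dots,\zeta_K;\sum_kg_k\zeta_k+\sqrt\tau Z\Big)\ge L'-o(1), \tag{6}$$

$$\frac1NH\Big(\sum_k\zeta_k\Big)\le\frac{L'}K+\chi+o(1),\qquad \chi=\frac12\log\sum_kp_k-\frac1{2K}\sum_k\log p_k . \tag{7}$$

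The users send uncoded integers slightly faster than the receiver can resolve them, and then send hashes to remove the ambiguity. A common hash fails more often on errors that are linearly dependent across the users. To cover these errors, the hash also includes some data that is not otherwise transmitted.

*Proof.* Constants $C$ depend only on $K,M,\tau$.

*1) Geometry.* Put $\theta=L^{1/4}$. Choose $\beta$ so that the numbers $s_k=\sqrt{p_k}/\beta$ satisfy $\prod_ks_k=e^{L'+K\theta}$, and put $\omega=\sqrt\tau/\beta$. Then $s_k\asymp e^{L/K+\theta}$ and $\omega\asymp e^{L/K+\theta-L}$. Equip $\mathbb R^K$ with the Euclidean norm

$$\|u\|^2=\sum_ku_k^2/s_k^2+(g\cdot u)^2/\omega^2 .$$

In this norm, $\mathbb Z^K$ has covolume $e^{L'}/\prod_k s_k=e^{-K\theta}$. By (D1), its nonzero vectors have norm at least $\mu=e^{-\theta-\lambda}/C$.

By Minkowski's second theorem, the product of the successive minima is at most $Ce^{-K\theta}$. The last minimum is therefore at most $Ce^{-\theta+(K-1)\lambda}$. Hence the covering radius is at most $1/L$ for large $L$.

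*2) Encoding.* Let $s=\min_ks_k$, and set

$$n=\lceil L^4\rceil,\qquad B=\lfloor e^{\sqrt L}\rfloor,\qquad n_2=\lceil n\theta/\sqrt L\rceil,\qquad q=\lfloor\mu s/(2K)\rfloor,$$

$$\Theta=\theta+c_0+\frac{n_2}n\log B+L^{-1/2},\qquad n_3=\Big\lceil\frac{n\Theta}{\log(q/2)}\Big\rceil,\qquad N=n+n_3 .$$

Then $\Theta=(2+o(1))\theta$, $\log q=L/K+O(\lambda)$ and $n_3/n=O(\theta/L)$.

User $k$ draws $z_k\in\mathbb Z^n$ with i.i.d. centered symmetric binomial entries, each having $2\lfloor2s_k^2\rfloor$ trials. Their variance is at most $s_k^2$, and their entropy is $\log s_k+c_0+o(1)$. The user also draws $w_k$ uniformly from $\{1,\dots,B\}^{n_2}$. Put $x_k=(z_k,w_k)$.

Let $\mathsf A$ be a common $n_3\times(n+n_2)$ matrix with i.i.d. entries uniform on $[0,1)$. With $\{\cdot\}$ denoting the entrywise fractional part, define

$$d_k=\lfloor q\{\mathsf Ax_k\}\rfloor,\qquad \zeta_k=\beta\,\big(z_k,\ (s/q)\,d_k\big).$$

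The power constraints hold. Let $y$ be the first $n$ outputs of the channel in (6) and $y'$ the last $n_3$, both divided by $\beta$.

*3) The hash digits.* If $u\in\mathbb Z^K$ and $0<|u|_\infty<q$, then $\sum_k u_k^2/s_k^2\le\mu^2/4$. Hence $|g\cdot u|\ge\omega\mu/2$, and so $(s/q)|g\cdot u|\ge\omega$.

Thus the received hash constellation has minimum distance at least the noise standard deviation. In increasing order, the indices of the transmitted point and of the point nearest the output differ by at most $2|Z|$. This difference has bounded entropy, so $H(d\mid y')\le Cn_3$.

*4) A list.* Let $z(i)\in\mathbb Z^K$ collect the users' $i$th data symbols. Let $\hat z(i)$ minimize $\sum_ku_k^2/s_k^2+(y_i-g\cdot u)^2/\omega^2$ over $u\in\mathbb R^K$. Then $\|z(i)-\hat z(i)\|$ is the length of the orthogonal projection of

$$\big(z_1(i)/s_1,\dots,z_K(i)/s_K,-Z_i\big)$$

onto a fixed $K$-dimensional subspace. These $K+1$ entries are independent, centered and uniformly sub-Gaussian, with variances at most one. Chebyshev's inequality and a union bound show that, with probability $1-O(L^{-2})$,

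$$\sum_i\|z(i)-\hat z(i)\|^2\le nK(1+1/L),\qquad \max_i\|z(i)-\hat z(i)\|\le L. \tag{8}$$

List all integer arrays $z$ satisfying (8), each with every possible $w$. This list does not depend on $\mathsf A$.

The product Voronoi cells of the listed arrays $z$ are disjoint. They lie in a ball of dimension $Kn$ and radius $\sqrt{nK(1+1/L)}+\sqrt n/L$. Comparing volumes, the size of the list is at most

$$e^{Kn(\theta+c_0+O(1/L))}B^{Kn_2}=e^{Kn(\Theta-L^{-1/2}+O(1/L))}. \tag{9}$$

*5) False candidates.* Assume (8). A false candidate differs from $x$ by an integer $K\times(n+n_2)$ matrix of some rank $j\ge1$. The products of a row of $\mathsf A$ with $j$ linearly independent integer vectors are independent and uniform modulo one. The candidate therefore has the true digits $d$ with probability at most

$$(2/q)^{jn_3}\le e^{-jn\Theta}. \tag{10}$$

For $j=K$, (9) and (10) give a total probability of at most $e^{-n/(C\sqrt L)}$.

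Now let $j<K$. Let $E_1$ and $E_2$ be the spans of the first $n$ and the last $n_2$ columns of the difference matrix, with dimensions $j_1$ and $j_2$. We claim that $j_1+j_2\le2j-1$.

Otherwise $E_1=E_2$. A nonzero column $u$ from the second group is then a combination of $j$ independent columns $v$ from the first. These satisfy $\|v\|\le2L$, so

$$|v|_\infty\le CLe^{L/K+\theta},\qquad |g\cdot v|\le CLe^{L/K+\theta-L}.$$

Apply Cramer's rule with a nonzero integer minor. Since $|u|_\infty\le B$, the coefficients are at most $CB(Le^{L/K+\theta})^{j-1}$. Using $j\le K-1$, we obtain

$$|g\cdot u|\le CL^Ke^{\sqrt L+K\theta-L/K}.$$

This contradicts (D2) and proves the claim.

Each of $E_1,E_2$ is spanned by at most $K$ integer vectors with entries $e^{O(L)}$, so there are $e^{O(L)}$ possible pairs. By packing, $E_1$ contains at most $(1+4L/\mu)^{j_1}$ possible columns. The space $E_2$ contains at most $(2B+1)^{j_2}$. Hence there are at most $e^{(2j-1+o(1))n\theta}$ candidates of rank $j$. By (10), their total probability is at most $e^{-(1-o(1))n\theta}$.

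Consequently, for some fixed $\mathsf A$, the array $x$ can be recovered from $(y,d)$ with error probability $O(L^{-2})$. Its alphabet has size $e^{O(nL)}$, so Fano's inequality gives $H(x\mid y,d)=o(n)$.

*6) Rates.* We have $nK\Theta=n_3L'+O(n_3\lambda+L)=n_3L'+o(n)$. Therefore

$$H(x)=n(L'+K\Theta+o(1))=NL'+o(n).$$

Together with steps 3 and 5, this proves (6).

Given $\sum_kx_k$, each entry of $\sum_kd_k$ has at most $K^2$ possible values: $K$ from the carry and $K$ from rounding. An integer variable of variance $v$ has entropy at most $c_0+\frac12\log(v+\frac1{12})$. Hence

$$H\Big(\sum_k\zeta_k\Big)\le n\Big(c_0+\frac12\log\sum_ks_k^2\Big)+n_2\log(KB)+2n_3\log K+o(n).$$

The right side equals $n(L'/K+\Theta+\chi)+o(n)=N(L'/K+\chi)+o(n)$. This proves (7). ∎

We now apply Lemma 2 to case (c), with $(p_k)$ the maximizer in (2). Its ratios are bounded unless $K=2$ and $I_2\ll I_1$. In that case we use $(p_1,p_2)=(MI_2,I_2)$, which loses at most $\frac12\log(1+1/M)$ in (2), and we let $M\to\infty$ at the end. In either case $p_1\asymp J$.

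Take $\tau=1/(K-1)$, and send $\xi_1=\zeta_1+\sqrt\tau Z$ and $\xi_k=\zeta_k$ for $k\ge2$. Since $g_k\to0$ for $k\ge2$, we have $L'=\frac12\log(p_1/\tau)+o(1)$. By (6), $\bar h(S)\ge\frac12\log p_1-o(1)$. By (5) and (7),

$$\Phi\ge\frac12\log p_1-\frac1{2K}\log p_1-\chi-\Big[\frac12\log(1+\tau)-\frac1{2K}\log\tau\Big]-o(1).$$

The bracket equals $\frac12H_b(1/K)$, so the right side is the expression in (2). With Lemma 1, this proves the lower bound of Theorem 1.

## IV. Sum-Capacity Upper Bounds

All error terms in this section are uniform in the block length and the inputs. We may subtract the means of the inputs. By (1), $V$ then has power $o(1)$, with polynomial decay in $\rho$. Define

$$h_k(t)=\bar h(\xi_k+\sqrt tZ),\qquad \psi_k(t)=h_k(t)-\tfrac12\log t=\tfrac1nI(\xi_k;\xi_k+\sqrt tZ),$$

and define $h_W,\psi_W$ in the same way. Put $h_S=\bar h(S+V)$, so that $\Phi=h_S-h_W(1)$. We use two facts.

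First, by data processing,

$$h_W(t)-h_k(t)=\tfrac1nI(W-\xi_k;W+\sqrt tZ)\quad\text{is nonincreasing in }t. \tag{11}$$

Hence $\Delta(t)=h_W(t)-\frac1K\sum_kh_k(t)$ is also nonincreasing.

Second, let $U$ be a noisy observation of $\xi=(\xi_k)_k$, independent of $V$. If $U$ estimates $S+V$ with error power at most $v$, then

$$h_S\le\tfrac1nI(\xi;U)+\bar h(S+V\mid U)\le\tfrac1nI(\xi;U)+\tfrac12\log v. \tag{12}$$

### A. Cases (a) and (b)

For $K=2$, take $U=(\xi_1+Z_a,\ \xi_2+\tilde\xi_1+Z_b)$, where $\tilde\xi_1$ is an independent copy of $\xi_1$. Then $I(\xi;U)/n=h_W(1)$. Linear estimation recovers $\xi_1$ with error power at most $1$, and $\xi_2$ with error power at most $J+1$. By (12),

$$\Phi\le\tfrac12\log\big(1+(J+1)/r+o(1)\big)=G+o(1).$$

For $K=1$, the first component of $U$ alone gives $\Phi\le o(1)$.

### B. Case (c)

Put $\sigma=\log\rho$ and $\eta=1/\sigma$.

*1) Signal levels near the noise.* Let $U_k=\xi_k+\sigma Z_k$ and $U_0=\xi_1+\eta Z_0$. Define $\tau$ by $\frac12\log\tau=\bar h(U_0\mid U_1)$. Then

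$$\tfrac1nI(\xi;U_0,\dots,U_K)=\sum_k\psi_k(\sigma^2)+\tfrac12\log(\tau/\eta^2).$$

The estimate $U_0+\sum_{k\ge2}g_kU_k$ of $S+V$ has error power $\eta^2(1+o(1))$, because $r\gg1$. Thus

$$h_S\le\sum_k\psi_k(\sigma^2)+\tfrac12\log\tau+o(1). \tag{13}$$

By the conditional EPI [16],

$$\psi_1\Big(\frac{\sigma^2}{1+\sigma^2}\Big)-\psi_1(\sigma^2)=\bar h(\xi_1+Z\mid U_1)\ge\tfrac12\log(\tau+1-\eta^2).$$

Since $h_1$ is nondecreasing, it follows that $\psi_1(1)-\psi_1(\sigma^2)\ge\frac12\log(1+\tau)-o(1)$. Combining this with (11) and (13) gives

$$h_W(1)\ge\psi_W(\sigma^2)+\tfrac12\log(1+\tau)-o(1)\ge\Delta(\sigma^2)+\frac{h_S}K+\tfrac12\log(1+\tau)-\frac1{2K}\log\tau-o(1).$$

The terms in $\tau$ are minimized at $\tau=1/(K-1)$. Hence

$$\Phi\le\Big(1-\frac1K\Big)h_S-\Delta(\sigma^2)-\tfrac12H_b(1/K)+o(1). \tag{14}$$

*2) Signal levels near the top.* For $k\ge2$, put $v_k=\eta^2r_kJ$. Now let

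$$U=(\xi_k+\sqrt{v_k}Z_k)_{k\ge2},\qquad R_U=\tfrac1nI(\xi;U)=\sum_{k\ge2}\psi_k(v_k).$$

The inputs remain independent given $U$. Put $t_j=K^j\eta J$. Applying (12) to $(U,\xi_1+\sqrt{t_0}Z)$, with error power $t_0(1+o(1))$, gives

$$h_S\le R_U+h_1(t_0)+o(1).$$

The increments $\delta_j=h_1(t_{j+1})-h_1(t_j)$ lie in $[0,\frac12\log K]$. Fix $\varepsilon>0$. Some $j\le\lceil(\log K)/\varepsilon\rceil$ satisfies $\delta_j\le\varepsilon+\frac12\sum_{i<j}\delta_i$. Otherwise every increment would exceed $\varepsilon$, and the last would exceed $\frac12\log K$.

Put $t=t_j$, so that $\sigma^2\le t=o(J)$. Since $1-1/K\ge1/2$,

$$\Big(1-\frac1K\Big)h_S\le\Big(1-\frac1K\Big)\big(R_U+h_1(t)\big)-\delta_j+\varepsilon+o(1). \tag{15}$$

Define $p_k$ by $\frac12\log p_k=\bar h(\xi_k+\sqrt tZ\mid U)$. Then

$$p_k\le(1+o(1))I_k,\qquad \tfrac12\log p_1=h_1(t),\qquad \sum_kh_k(t)\le\tfrac12\sum_k\log p_k+R_U .$$

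Applying (11) conditionally on $U$, and then the conditional EPI, we get

$$\bar h(W+\sqrt tZ\mid U)\ge\bar h(W+\sqrt{Kt}Z\mid U)-\delta_j\ge\tfrac12\log\sum_kp_k-\delta_j .$$

We also claim that

$$\tfrac1nI(U;W+\sqrt tZ)\ge R_U-o(1).$$

If $K\ge3$, or if $K=2$ and $I_2\le I_1$, then $I_k/v_k\to0$ for all $k\ge2$. Hence $R_U=o(1)$ and the claim is trivial. If $K=2$ and $I_2>I_1$, the difference between $R_U$ and the left side is

$$\tfrac1nI(\xi;U\mid W+\sqrt tZ)\le\tfrac12\log\big(1+(I_1+t)/v_2\big)=o(1).$$

These estimates yield

$$\Delta(\sigma^2)\ge\Delta(t)\ge\tfrac12\log\sum_kp_k-\frac1{2K}\sum_k\log p_k-\delta_j+\Big(1-\frac1K\Big)R_U-o(1). \tag{16}$$

Insert (15) and (16) into (14). The terms $R_U$ and $\delta_j$ cancel. What remains is the expression in (2), evaluated at $(p_k)$, plus $\varepsilon+o(1)$. Hence $\Phi\le G+\varepsilon+o(1)$, which completes the proof of Theorem 1. ∎

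## V. Fixed Channel Gains

We now prove Theorem 2. Put $\kappa=\frac12\log K$ and $T=\frac12\log\rho$. Constants may depend on the fixed gains and on $c$.

### A. Achievability

Apply Lemma 2 with $p_k=\rho$, $\tau=a_1^2$ and $L=T$, and send $\xi_k=\zeta_k$. By Lemma 1, this is possible for almost all gains. Cell 1 achieves $L'-o(1)$, where $L'=\frac12\log(1+\sum_kP_k)$. Also, $\bar h(W+Z)\le L'/K+\kappa+o(1)$.

Let the transmitter of cell 2 use an i.i.d. Gaussian input. The first $n$ entries of $W/\sqrt\rho$ are i.i.d., and their law converges to $\mathcal N(0,K)$. By lower semicontinuity of mutual information, each corresponding output has entropy at least $c_0+\frac12\log(P'_1+K\rho)-o(1)$.

The other $n_3=o(n)$ outputs each have conditional entropy at least $c_0+\frac12\log P'_1$. Cell 2 therefore achieves $\frac12\log(P'_1+K\rho)-L'/K-\kappa-o(1)$, as required.

### B. A Fisher information inequality

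Here no user dominates at receiver 1, so the argument of Section IV does not apply. We use genie noise with a general covariance $\Sigma\succ0$. The inputs are codewords, so they have finite support and all quantities below are smooth in $\Sigma$.

Let $Z_\Sigma\sim\mathcal N(0,\Sigma)$, and let $\mathsf F$ denote the Fisher information matrix. Define

$$\psi_k(\Sigma)=\tfrac1nI(\xi_k;\xi_k+Z_\Sigma),\qquad \mathsf M_k(\Sigma)=\mathbf I-\Sigma^{1/2}\mathsf F(\xi_k+Z_\Sigma)\Sigma^{1/2}.$$

Then $0\preceq\mathsf M_k\preceq\mathbf I$. Let $\psi$ and $\mathsf M$ be the averages over $k$, and let $\psi_W$ and $\mathsf M_W$ be the same quantities for $W$. By de Bruijn's identity,

$$\dot\Sigma=\mp2\Sigma^{1/2}\mathsf D\Sigma^{1/2}\quad\Longrightarrow\quad\dot\psi_k=\pm\tfrac1n\operatorname{tr}(\mathsf D\mathsf M_k). \tag{17}$$

The proof of the next lemma uses the classical score projection and Hermite expansion method; see [17].

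**Lemma 3.** *Both brackets below are positive semidefinite, and*

$$\big(1-\tfrac1K\big)\mathsf M(\Sigma)\big(\mathbf I-\mathsf M(\Sigma)\big)\preceq[\mathsf M_W(\Sigma)-\mathsf M(\Sigma)]+[\mathsf M_W(K\Sigma)-\mathsf M(\Sigma)].$$

*Proof.* After a linear change of variables, assume $\Sigma=\mathbf I$. Put $\bar{\mathsf F}=\mathbf I-\mathsf M$ and fix a vector $v$. Let $f_k$ be the inner product of $v$ with the score function of $\xi_k+Z$. Put

$$\phi_k(z)=\mathbb Ef_k(\xi_k+z),\qquad \alpha=v^{\mathsf T}\bar{\mathsf F}v,\qquad \gamma=\tfrac1K\sum_k\mathbb E\phi_k(Z)^2\le\alpha .$$

First use one common noise $Z$. The $v$-component of the score of $W+Z$ is a conditional expectation of $\frac1K\sum_kf_k(\xi_k+Z)$. The summands are independent given $Z$, so this average has second moment at most $\gamma+(\alpha-\gamma)/K$. Thus the quadratic form of the first bracket is at least $(1-1/K)(\alpha-\gamma)$.

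Next use independent noises $Z_k$. The quadratic form of the second bracket equals the mean square error in estimating $K^{-1/2}\sum_kf_k(\xi_k+Z_k)$ from $W+\sum_kZ_k$. Average this error over the inputs. By Jensen's inequality, the form is at least the squared $L^2$ distance from $K^{-1/2}\sum_k\phi_k(Z_k)$ to the functions of $\sum_kZ_k$.

The function $\frac1K\sum_k\phi_k$ has mean zero and squared norm at most $\gamma$. By Gaussian integration by parts, its linear Hermite component is $-v^{\mathsf T}\bar{\mathsf F}z$. In the squared norm of the projection onto functions of $\sum_kZ_k$, its component of degree $p$ has weight $K^{1-p}$. The squared distance is therefore at least $(1-1/K)(\gamma-v^{\mathsf T}\bar{\mathsf F}^2v)\geq0$.

Adding the two estimates proves the lemma, since $\bar{\mathsf F}-\bar{\mathsf F}^2=\mathsf M(\mathbf I-\mathsf M)$. ∎

### C. Upper bound

Define

$$\Delta(\Sigma)=\psi_W(\Sigma)-\psi(\Sigma),\qquad \Gamma(\Sigma)=\psi_W(K\Sigma)-\psi(\Sigma).$$

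By (17) and Lemma 3, both are nonincreasing in $\Sigma$. They vanish as $\Sigma\to\infty$, so $0\le\Gamma\le\Delta$.

Let $R=I(\xi;Y_1^n)/n\le\frac12\log(1+\sum_kP_k)=T+O(1)$, and put $E=\psi_W(\mathbf I)-R/K$. By Fano's inequality, the sum-rate is asymptotically at most

$$(1-1/K)R+\tfrac12\log(1+P'_1+K\rho)-E.$$

It therefore suffices to prove

$$E\ge\kappa R/T-o(1). \tag{18}$$

We may assume $E\le\kappa$.

Since $a_k^2\ge1/K$, we have $R\le K\psi(\mathbf I/K)$, and so $\Gamma(\mathbf I/K)\le E$. Next apply the genie argument (12) to independent observations $\xi_k+Z_\Sigma$, bounding the conditional entropy by the error covariance. This gives

$$R\le K\psi(\Sigma)+\tfrac1{2n}\log\det\Sigma+O(1)\qquad\text{for }\Sigma\succeq\mathbf I. \tag{19}$$

In particular, $\Delta(\mathbf I)=O(1)$.

Put $m=\frac1n\operatorname{tr}\mathsf M$ and $y=\frac1n\operatorname{tr}\mathsf M(\mathbf I-\mathsf M)$. Consider a monotone path (17) of duration $T'$ that stays above $\mathbf I$, with $\mathsf D=\mathsf M$ or $\mathsf D=\mathbf I-\mathsf M$. Along it, $\Delta+\Gamma$ changes by $O(1)$. Lemma 3 thus gives $\int\frac1n\operatorname{tr}\mathsf D\mathsf M(\mathbf I-\mathsf M)=O(1)$. By the Cauchy–Schwarz inequality, this integrand is at least $y^2$. Hence

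$$\int y=O(\sqrt{T'}). \tag{20}$$

*An increasing path.* Start at $\mathbf I$ and increase $\Sigma$ with $\mathsf D=\mathsf M$, for time $T_0=\sqrt T$. Then $\psi$ decreases by $\int(m-y)$, and $\frac1{2n}\log\det\Sigma$ increases by $\int m$. Moreover, $R=K(\psi_W(\mathbf I)-E)\ge K\psi(\mathbf I)-O(1)$. Applying (19) at the endpoint gives

$$(K-1)\int m\le K\int y+O(1)=O(\sqrt{T_0}).$$

So $m=o(1)$ at some $\Sigma_0$ with $\mathbf I\preceq\Sigma_0\preceq e^{2T_0}\mathbf I$. Mutual information is concave in the SNR, so $\psi(\Sigma_0/K)-\psi(\Sigma_0)\le(K-1)m/2$. Therefore

$$\Delta(\Sigma_0)=\Gamma(\Sigma_0/K)+\psi(\Sigma_0/K)-\psi(\Sigma_0)\le E+o(1). \tag{21}$$

*A decreasing path.* Start at $\rho\mathbf I$, where $\psi=O(1)$, and decrease $\Sigma$ with $\mathsf D=\mathbf I-\mathsf M$, for time $T-T_0$. This path stays above $e^{2T_0}\mathbf I\succeq\Sigma_0$. At its endpoint, $\psi=O(1)+\int y$ and $\frac1{2n}\log\det\Sigma=T_0+\int m$. By (19) and (20),

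$$\int m\ge R-O(\sqrt T). \tag{22}$$

Adding noise decreases Fisher information. Hence, for $s\ge1$, we have $\mathsf M(s\Sigma)\succeq\mathbf I-s(\mathbf I-\mathsf M(\Sigma))$, as well as $\mathsf M(s\Sigma)\succeq0$. Use an eigenbasis of $\mathsf M(\Sigma)$ and the inequality $(1-sa)^+\ge(1-a)(1-sa)$ for $a\in[0,1]$. This gives $m(s\Sigma)\ge m(\Sigma)-s\,y(\Sigma)$.

At every point of the path, it follows that

$$\Delta(\Sigma_0)\ge\Delta(K\Sigma)\ge\psi(\Sigma)-\psi(K\Sigma)=\int_1^K\frac{m(s\Sigma)}{2s}\,ds\ge\kappa\,m(\Sigma)-\frac{K-1}2\,y(\Sigma).$$

Averaging along the path and using (20)–(22) proves (18), and hence Theorem 2. ∎

## VI. Discussion

For $K=K'=1$, Theorem 1 reduces to the known high-SNR optimality of TIN in the IC [14]. For the PIMAC, it measures the loss of the three schemes of [4]. In a time slot with powers $q_1,q_2,q_3$, Gaussian signaling with TIN achieves

$$\frac12\log\frac{1+b_1^2q_3+q_1+q_2}{1+a_1^2q_1+a_2^2q_2}+\frac12\log\frac{1+a_1^2q_1+a_2^2q_2+q_3}{1+b_1^2q_3}.$$

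In all three schemes, $q_3$ is constant in time and within its power constraint. Under (1) and for large $\rho$, the first term is at most $-\log|a_1|$. By concavity, the time average of the second is at most $-\log|b_1|$. Silencing user 2 attains both values asymptotically. Thus, whenever (3) holds, the best of the three schemes falls short of the sum-capacity by $G+o(1)$.

The loss can be unbounded even when both constituent ICs satisfy the exact optimality conditions of [1]–[3]. Take all three powers equal to $\rho$, with $I_1\asymp I'_1\asymp\rho^{0.15}$ and $I_2\asymp\rho^{0.2}$. Outside the outage set, the loss is $\frac14\log_2I_1-1+o(1)$ bits.

The subtracted bit has two sources. Half a bit is paid because the sum of two aligned signals has twice the variance of one. The other half is paid for the Gaussian layer that reaches the other receiver at its noise level. Section IV shows that no code avoids this total cost.

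## VII. Conclusion

We have determined the high-SNR sum-capacity of the PIMAC and of two interfering 2-user cells with noisy interference, up to a vanishing gap and apart from the stated exceptions. Theorem 2 does the same for almost all gains in a family of fixed one-sided channels. The results are asymptotic and do not give the exact sum-capacity at finite SNR. The three boundary cases, the exceptional gains, and general cells with more than two users are not settled here.

## References

[1] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[2] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2009.

[3] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

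[4] A. Chaaban and A. Sezgin, "Sub-optimality of treating interference as noise in the cellular uplink," arXiv:1105.5072.

[5] J. Bühler and G. Wunder, "The deterministic sum capacity of a multiple access channel interfering with a point to point link," arXiv:1105.2283.

[6] S. Gherekhloo, A. Chaaban, C. Di, and A. Sezgin, "(Sub-)optimality of treating interference as noise in the cellular uplink with weak interference," arXiv:1401.8265.

[7] R. Fritschek and G. Wunder, "On multiuser gain and the constant-gap sum capacity of the Gaussian interfering multiple access channel," arXiv:1705.04514.

[8] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, 2013.

[9] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197.

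[10] F. Zhu, X. Shang, B. Chen, and H. V. Poor, "On the capacity of multiple-access-Z-interference channels," arXiv:1011.1225.

[11] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," arXiv:0809.3554.

[12] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[13] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[14] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[15] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, 1996.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

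[17] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Related Fields*, 2004.
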